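\documentclass[a4paper,journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Distributed Adaptive Time-Varying Quadratic Optimization: A Short Convergence Proof with a Corrected Estimator Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the algorithm of Jiang, Wu and Wang for distributed optimization with time-varying quadratic costs. As in their work, the graph is undirected and connected, the sum of the costs is uniformly strongly convex, and the coefficients and their derivatives are bounded. We first show, by one scalar linear differential inequality, that all agents track the optimal solution whenever the Hessian estimator converges. The proof needs neither a separate escape-time lemma nor Barbalat's lemma, and it applies to every positive feedback gain. We then determine the estimator gains for which tracking holds for all admissible costs. The threshold depends on the cuts of the graph. The gain condition printed with the original theorem is insufficient on some graphs, as an example with three agents shows. We prove the theorem for every graph and estimator gain for which it is true.
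\end{abstract}

\section{Introduction}\label{sec.intro}
In distributed optimization, agents that communicate only with their neighbors minimize the sum of their individual costs \cite{Nedic09}. If the costs are built from measurements of a changing environment, the minimizer moves and has to be tracked \cite{Simonetto20}. An agent that loses its measurements may be left with a degenerate cost. It is therefore desirable to ask for strong convexity of the sum alone.

Exact tracking is obtained by supplementing gradient feedback with a feedforward term that contains the inverse Hessian \cite{Su09,Fazlyab18}. Distributed versions appear in \cite{Ren17,Jiang23}. Jiang, Wu and Wang \cite{JWW} estimate the average Hessian by the signum protocol of \cite{Chen12}, keep the estimate invertible by a Dead Zone Algorithm (DZA), and feed it to an optimizer with adaptive edge gains. Their main result \cite[Theorem~1]{JWW} asserts global asymptotic tracking for quadratic costs whose local Hessians may be different and indefinite.\footnote{All statements about \cite{JWW} concern the arXiv text. The journal version was not consulted.} Their proof, the only one known to us, follows a pattern that is standard in adaptive synchronization \cite{DeLellis09,Shafi13}: the gains are included in a Lyapunov function, all signals are shown to be bounded, and Barbalat's lemma is applied. It also requires a perturbation lemma for the DZA, a lemma excluding finite escape, and a lower bound on the feedback gain $k$. Finite-time convergence of the estimator is quoted, under the condition that its gain $\omega$ exceeds a bound $h_2$ on the rate of change of the Hessians.

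We analyze the same algorithm under the same assumptions on the graph and the costs. There are three contributions. (i) We reduce the analysis of the optimizer to the inequality
\begin{align}\label{eq.key}
\dot V\le -cV+C_1\rho(t)(1+V)+w(t),
\end{align}
where $V$ measures the tracking error, $\rho$ is the error in the inverse Hessian, and $w\ge0$ has finite integral whether or not the adaptive gains stay bounded. Global existence and convergence are both read off from \eqref{eq.key}. (ii) The argument allows every $k>0$, and asymptotic convergence of the estimator is enough. (iii) We prove the convergence of the estimator directly, and find that the condition $\omega>h_2$ must be corrected. With that condition, \cite[Theorem~1]{JWW} is false on a path with three nodes. Its conclusion holds for all admissible costs if and only if $\omega\ge\kappa h_2$, where $\kappa$ is a cut constant of the graph. The short proof occupies Appendices~\ref{app.cut}--\ref{app.main}. Appendix~\ref{app.sharp} is needed only for the case of equality and the converse.

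Several ingredients are borrowed. The squared gradient serves as a Lyapunov function in \cite{Ren17}. Using an adaptive gain as the variable of integration is classical in high-gain adaptive control \cite{Ilchmann93}, and our bound on $w$ is a one-sided form of the quadratic gain term in \cite{DeLellis09,Shafi13,JWW}. An alternative to Barbalat's lemma in adaptive synchronization, based on $M$-matrices, is given in \cite{Sun21}. The number $1/\kappa$ is the minimum density, introduced in \cite{Coraggio19} to bound the gain of a signum coupling. We obtain the associated inequality from the coarea formula, which is applied to consensus in \cite{BenAmeur13}. Exact consensus conditions for signum protocols, under a different solution concept, can be found in \cite{Li25}.

{\bf Notations.} We write $|\cdot|$ for the Euclidean norm, the induced matrix norm and the cardinality of a set, and $|\cdot|_p$ for the $l_p$-norm. The least eigenvalue of a symmetric matrix $A$ is $\lambda_1(A)$, and $a_+=\max\{a,0\}$. The vector of $N$ ones is $1_N$, the indicator vector of a set $\cA$ is $1_\cA$, and $M=I_N-1_N1_N^\top/N$. For constants $\epsilon_1,\epsilon_2>0$, put $\eta_t=\exp(-\epsilon_2t)$ and $S(y)=y/(|y|+\epsilon_1\eta_t)$, $y\in\mathbb{R}$. Both $S$ and $\sgn$ act entrywise on arrays. Finally, $\nabla f$ is the gradient in the decision variable and $\nabla_tf=\partial(\nabla f)/\partial t$.

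\section{Preliminaries and Problem Statement}
\subsection{Preliminaries}
The agents form the nodes of a graph $\cG=(\cN,\cE)$ with $\cN=\{1,\dots,N\}$, $N\ge2$, and $\cN_i$ is the neighbor set of $i$.

\begin{assumption}\label{as.graph}
(Graph connectivity) $\cG$ is a connected undirected graph.
\end{assumption}

Each edge is counted once and given an arbitrary orientation $\ell=(i,j)$. The incidence matrix $D$ is defined by $(D^\top v)_\ell=v_i-v_j$. Let $\partial\cA$ be the set of edges with exactly one end in $\cA$, and define
\begin{align}\label{eq.kappa}
\kappa=\max_{\emptyset\ne\cA\subsetneq\cN}\frac{2|\cA|(N-|\cA|)}{N|\partial\cA|}.
\end{align}
Since $|\partial\cA|\ge1$, we have $\kappa\le N/2$.

We use two standard facts \cite{Filippov88}. First, a differential equation with a bounded measurable right-hand side has Filippov solutions on $[0,\infty)$. Second, suppose that the right-hand side is measurable in $t$, and is bounded and uniformly Lipschitz in the state on each compact set of times and states. Then each initial state determines a unique maximal absolutely continuous solution on an interval $[0,t_f)$, and this solution is unbounded if $t_f<\infty$. Relations involving time derivatives are understood almost everywhere.

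\subsection{Problem Definition}
Agent $i$ holds a state $x_i\in\mathbb{R}^m$ and knows the cost
\begin{align}\label{eq.cost}
f_i(x_i,t)=\tfrac12x_i^\top H_i(t)x_i+R_i^\top(t)x_i+d_i(t),
\end{align}
where $H_i$ is symmetric and $H_i$, $R_i$ are locally absolutely continuous. Put $f(r,t)=\sum_if_i(r,t)$, $H=\sum_iH_i$ and $\bar H=H/N$.

\begin{assumption}\label{as.convex}
(Uniform strong convexity) For some $h_1>0$, $\lambda_1(H(t))\ge h_1$ for all $t\ge0$.
\end{assumption}

\begin{assumption}\label{as.bounded}
(Boundedness) All $H_i$, $R_i$ and $\dot R_i$ are bounded on $[0,\infty)$, and $|\dot H_i|_\infty\le h_2$ for some $h_2>0$.
\end{assumption}

From the last condition we use only that every entry of $\dot H_i$ has modulus at most $h_2$. The minimizer of $f(\cdot,t)$ is $r^*=-H^{-1}\sum_iR_i$, which is bounded. The goal is
\begin{align}\label{eq.goal}
\lim_{t\to\infty}\big(x_i(t)-r^*(t)\big)=0,\quad i\in\cN.
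\end{align}

\section{The Estimator and the Optimizer}
This section recalls the design of \cite{JWW}. Initial states that meet the conditions below are called admissible.

\subsection{Average Estimator and Dead Zone}
The average Hessian is estimated by
\begin{align}\label{eq.z}
\dot\xi_i=-\omega\sum_{j\in\cN_i}\sgn(z_i-z_j),\qquad z_i=\xi_i+H_i(t),
\end{align}
where $\omega>0$ and the matrices $\xi_i(0)\in\mathbb{R}^{m\times m}$ are symmetric with sum zero. As in \cite{JWW}, solutions are taken in the sense of Filippov. Denote the estimation error by $\delta_i=z_i-\bar H$.

\begin{lemma}\label{lem.est}
Under Assumptions \ref{as.graph} and \ref{as.bounded}, system \eqref{eq.z} has a unique solution on $[0,\infty)$, and every $z_i(t)$ is symmetric. If $\omega>\kappa h_2$, then all $\delta_i$ vanish after a finite time.
\end{lemma}
\begin{proof}
See Appendix \ref{app.est}.
\end{proof}

The DZA has a threshold $h_0>0$. It outputs $\hat z_i(t)=z_i(t)$ if every eigenvalue of $z_i(t)$ has modulus at least $h_0$. Otherwise it outputs the value of $z_i$ at the last positive time at which this test was passed, or $h_0I_m$ if there is no such time. Thus $\hat z_i$ is measurable, and
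\begin{align}\label{eq.dza}
|\hat z_i^{-1}|\le1/h_0,\qquad \hat z_i=z_i\ \text{ if }\lambda_1(z_i)\ge h_0.
\end{align}
No other property of the DZA is used.

\subsection{Adaptive Optimizer}
The states evolve according to
\begin{align}
\dot x_i&=\phi_i-\sum_{j\in\cN_i}\big(\alpha_{ij}(x_i-x_j)+\beta_{ij}S(x_i-x_j)\big),\label{eq.x}\\
\phi_i&=-k\nabla f_i(x_i,t)-\hat z_i^{-1}\nabla_tf_i(x_i,t),\label{eq.phi}\\
\dot\alpha_{ij}&=|x_i-x_j|^2,\qquad\dot\beta_{ij}=|x_i-x_j|_1-m\epsilon_1\eta_t,\label{eq.gains}
\end{align}
with arbitrary $x_i(0)$, $\alpha_{ij}(0)=\alpha_{ji}(0)\ge0$ and $\beta_{ij}(0)=\beta_{ji}(0)\ge m\epsilon_1/\epsilon_2$. The gains remain symmetric in $i,j$. They also remain nonnegative, because $\int_0^\infty\eta_t\,dt=1/\epsilon_2$. For an edge $\ell=(i,j)$ we write them as $\alpha_\ell$, $\beta_\ell$, and set $y_\ell=x_i-x_j$.

The estimator does not depend on the $x_i$, so $\hat z_i^{-1}$ enters \eqref{eq.phi} as a given bounded measurable function of time. Hence \eqref{eq.x}--\eqref{eq.gains} has a unique maximal solution on some $[0,t_f)$.

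\section{Convergence Analysis}\label{sec.conv}
Let $\bar x=\sum_ix_i/N$, $e_i=x_i-\bar x$ and $e=\col(e_1,\dots,e_N)$. We measure the error of the mean by the global gradient $g=\nabla f(\bar x,t)=H(\bar x-r^*)$, so that
\begin{align}\label{eq.split}
x_i-r^*=e_i+H^{-1}g.
\end{align}
Since $\sum_ie_i=0$, $e_i-e_j=y_\ell$ and $S$ is odd, \eqref{eq.x} gives
\begin{align}
e^\top\dot e&=\sum_{i\in\cN}e_i^\top\phi_i-Q,\label{eq.e}\\
Q&:=\sum_{\ell\in\cE}\big(\alpha_\ell|y_\ell|^2+\beta_\ell\,y_\ell^\top S(y_\ell)\big).\nonumber
\end{align}
The coupling terms cancel when \eqref{eq.x} is summed over $i$. Therefore $N\dot{\bar x}=\sum_i\phi_i$ and $\dot g=\bar H\sum_i\phi_i+\nabla_tf(\bar x,t)$. Write $\hat z_i^{-1}=\bar H^{-1}+\Delta_i$ in \eqref{eq.phi}, and note that
\begin{align*}
\textstyle\sum_i\nabla f_i(x_i,t)&=\textstyle g+\sum_iH_ie_i,\\
\textstyle\sum_i\nabla_tf_i(x_i,t)&=\textstyle\nabla_tf(\bar x,t)+\sum_i\dot H_ie_i.
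\end{align*}
The two occurrences of $\nabla_tf(\bar x,t)$ cancel, leaving
\begin{align}\label{eq.g}
\dot g={}&-k\bar Hg-\sum_{i\in\cN}(k\bar HH_i+\dot H_i)e_i\nonumber\\
&-\bar H\sum_{i\in\cN}\Delta_i\nabla_tf_i(x_i,t).
\end{align}

We can now state the main result.

\begin{theorem}\label{th.main}
Let Assumptions \ref{as.graph}--\ref{as.bounded} hold, let $k>0$, and let $h_0=\gamma h_1/N$ with $0<\gamma<1$. From every admissible initial state, the solution of \eqref{eq.z} and \eqref{eq.x}--\eqref{eq.gains} with the DZA exists on $[0,\infty)$. It satisfies \eqref{eq.goal} provided that $\delta_i(t)\to0$ for all $i\in\cN$. In particular, \eqref{eq.goal} holds if $\omega>\kappa h_2$.
\end{theorem}
\begin{proof}
See Appendix \ref{app.main}.
\end{proof}

Two observations keep the proof short. First, when $e=0$ and all $\Delta_i=0$, \eqref{eq.g} reads $\dot g=-k\bar Hg$, which is exponentially stable for every $k>0$. In the variable $\bar x-r^*$ of \cite{JWW} there is an additional term $-H^{-1}\dot H(\bar x-r^*)$, and $k$ is chosen large to dominate it. Second, all terms caused by disagreement are absorbed by edge gains of a fixed size $K$. A gain $\alpha$ below $K$ leaves the deficit $(K-\alpha)_+\dot\alpha$, whose integral over all time is at most $K^2/2$. There is thus no need to know whether a gain ever reaches $K$, or whether it stays bounded.

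\begin{remark}
The proof in \cite{JWW} takes as given that the $\delta_i$ vanish after a finite time, and the theorem there requires $k>h_2N\sqrt m/h_1^2$. Both hypotheses are stronger than those of Theorem \ref{th.main}.
\end{remark}

\section{Extensions: Exact Range of the Estimator Gain}
We next settle the remaining values of $\omega$.

\begin{theorem}\label{th.sharp}
Fix a graph satisfying Assumption \ref{as.graph}, a dimension $m$, and constants $h_2,\omega>0$ and $0<\gamma<1$. Consider \eqref{eq.z} and \eqref{eq.x}--\eqref{eq.gains} with the DZA and $h_0=\gamma h_1/N$.
\begin{enumerate}[(1)]
\item If $\omega\ge\kappa h_2$, then \eqref{eq.goal} holds for all costs satisfying Assumptions \ref{as.convex}--\ref{as.bounded}, all $k>0$ and all admissible initial states.
\item If $\omega<\kappa h_2$, then there are $h_1>0$ and costs satisfying Assumptions \ref{as.convex}--\ref{as.bounded} such that, when all $\xi_i(0)=0$, \eqref{eq.goal} fails for every $k>0$ and every admissible initial state of the optimizer.
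\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app.sharp}.
\end{proof}

\begin{remark}
Consequently, \cite[Theorem~1]{JWW} with its printed condition $\omega>h_2$ is valid exactly on the graphs with $\kappa\le1$. The choice $\omega>Nh_2/2$ works on every connected graph. It requires no new information, since the design already uses $N$ and $h_2$. Estimator gains proportional to $N-1$ are used in \cite{Jiang23} and in \cite[Section~V]{JWW}.
\end{remark}

\section{Examples}
{\bf Example 1.} In the complete graph, $|\partial\cA|=|\cA|(N-|\cA|)$. Hence $\kappa=2/N$, and $\omega\ge2h_2/N$ suffices. In a path with an even number of nodes, the middle edge gives $\kappa=N/2$.

{\bf Example 2.} Consider the path with edges $(1,2)$ and $(2,3)$, for which $\cA=\{1\}$ attains $\kappa=4/3$. Let $m=1$ and
\begin{align*}
f_1(r,t)&=\tfrac12(23+\sin t)r^2+r\sin t,\\
f_2(r,t)&=\tfrac12(23-\sin t)r^2-r\sin t,\\
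f_3(r,t)&=\tfrac12(23-\sin t)r^2.
\end{align*}
Take $h_1=66$, $h_2=1$, $\gamma=1/2$, $\omega=5/4$, $k=1$ and $\xi_i(0)=0$. All hypotheses of \cite[Theorem~1]{JWW} are met. However, $\delta_1=\xi_1+\frac43\sin t$ and $|\dot\xi_1|\le\frac54<\frac43$, so $\delta_1$ cannot tend to zero. These data are an instance of the construction in Appendix \ref{app.sharp}, with $a=23$ and $B=32/3$. The difference $z_2-z_3$ starts at zero, and its derivative has the opposite sign whenever it is nonzero. Hence $z_2\equiv z_3$, and the pair selected in that construction may be taken as $(1,2)$. It follows that the agents do not all converge to $r^*\equiv0$.

\section{Conclusion}
For quadratic costs under Assumptions \ref{as.graph}--\ref{as.bounded}, one scalar inequality shows that the optimizer of \cite{JWW} tracks the minimizer whenever the estimator converges, for any $k>0$. Tracking is guaranteed for all such costs exactly when $\omega\ge\kappa h_2$. The non-quadratic extension in \cite[Corollary~1]{JWW} uses a different estimator and has not been considered here.

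\appendix

\subsection{An Auxiliary Lemma}\label{app.cut}
The following inequality is not new (cf.\ \cite{Coraggio19,BenAmeur13}).

\begin{lemma}\label{lem.cut}
Under Assumption \ref{as.graph}, every $v\in\mathbb{R}^N$ with $1_N^\top v=0$ satisfies $|v|\le|v|_1\le\kappa|D^\top v|_1$.
\end{lemma}
\begin{proof}
Let $\cA_s=\{i:v_i>s\}$ for $\min_iv_i\le s<\max_iv_i$. Integrating over this range, $v=Mv=\int M1_{\cA_s}\,ds$. By \eqref{eq.kappa}, $|M1_\cA|_1=2|\cA|(N-|\cA|)/N\le\kappa|\partial\cA|$. An edge $(i,j)$ lies in $\partial\cA_s$ for an interval of $s$ of length $|v_i-v_j|$. Hence $|v|_1\le\kappa\int|\partial\cA_s|\,ds=\kappa|D^\top v|_1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.est}}\label{app.est}
Solutions exist on $[0,\infty)$ because the right-hand side of \eqref{eq.z} is bounded and measurable. Fix a position $(p,q)$, and collect the $(p,q)$ entries of the $H_i$ and of the $\delta_i$ in vectors $u,v\in\mathbb{R}^N$, respectively. Every Filippov solution satisfies
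\begin{align}\label{eq.v}
\begin{gathered}
\dot v=-\omega D\sigma+M\dot u,\\
|\sigma|_\infty\le1,\qquad\sigma^\top D^\top v=|D^\top v|_1,
\end{gathered}
\end{align}
for a measurable $\sigma(t)\in\mathbb{R}^{|\cE|}$. For two solutions with the same $u$, the derivative of $|v-v'|^2/2$ is $-\omega(\sigma-\sigma')^\top D^\top(v-v')\le0$. This gives uniqueness. It also gives symmetry, as the positions $(p,q)$ and $(q,p)$ have the same data. Moreover, $1_N^\top v$ is constant and initially zero. By Lemma \ref{lem.cut},
\begin{align}\label{eq.vdot}
v^\top\dot v=-\omega|D^\top v|_1+v^\top\dot u\le-(\omega/\kappa-h_2)|v|_1.
\end{align}
If $\omega>\kappa h_2$, then $|v|$ decreases at a rate of at least $\omega/\kappa-h_2$ until it reaches zero, where it stays. \hfill$\square$

\subsection{Proof of Theorem \ref{th.main}}\label{app.main}
On $[0,t_f)$, define
\begin{align*}
V=\tfrac12\big(|e|^2+|g|^2\big),\quad\rho=\max_{i\in\cN}|\Delta_i|,\quad c=kh_1/N.
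\end{align*}
By \eqref{eq.dza}, $\rho\le1/h_0+N/h_1$. The constants below do not depend on time or on the state.

{\em (1) Derivative of $V$.} By \eqref{eq.dza}, \eqref{eq.split} and Assumptions \ref{as.convex}--\ref{as.bounded}, each of $|x_i|$, $|\nabla_tf_i(x_i,t)|$ and $|\phi_i|$ is at most a constant multiple of $1+|e|+|g|$. Hence \eqref{eq.e} and \eqref{eq.g} yield, for some $C>0$,
\begin{align*}
\dot V\le-c|g|^2+C\big(|e|+\rho|g|\big)\big(1+|e|+|g|\big)-Q.
\end{align*}
Since $C|e||g|\le\frac c2|g|^2+\frac{C^2}{2c}|e|^2$ and $|g|(1+|e|+|g|)\le4(1+V)$,
\begin{align}\label{eq.V1}
\dot V\le-cV+C_1\rho(1+V)+C_2\big(|e|^2+|e|\big)-Q,
\end{align}
where $C_1=4C$ and $C_2=C+C^2/(2c)+c/2$. Lemma \ref{lem.cut}, applied to each coordinate, gives $|e|\le\kappa\sum_\ell|y_\ell|_1$. By the Cauchy--Schwarz inequality, also $|e|^2\le\kappa^2m|\cE|\sum_\ell|y_\ell|^2$. Thus, for some $K>0$,
\begin{align}\label{eq.K}
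C_2\big(|e|^2+|e|\big)\le K\sum_{\ell\in\cE}\big(|y_\ell|^2+|y_\ell|_1\big).
\end{align}

{\em (2) Deficit of the gains.} For a scalar $y$ we have $yS(y)\ge0$ and $yS(y)\ge|y|-\epsilon_1\eta_t$. Hence $y_\ell^\top S(y_\ell)\ge\max\{0,\dot\beta_\ell\}$, while $|y_\ell|^2=\dot\alpha_\ell$. As the gains are nonnegative,
\begin{align*}
Q\ge\sum_{\ell\in\cE}\big(\min\{\alpha_\ell,K\}\dot\alpha_\ell+\min\{\beta_\ell,K\}\dot\beta_\ell\big).
\end{align*}
Together with \eqref{eq.V1} and \eqref{eq.K}, this proves \eqref{eq.key} with $w=\sum_\ell w_\ell$, where
\begin{align*}
w_\ell={}&K|y_\ell|^2-\min\{\alpha_\ell,K\}\dot\alpha_\ell+K|y_\ell|_1-\min\{\beta_\ell,K\}\dot\beta_\ell\\
={}&(K-\alpha_\ell)_+\dot\alpha_\ell+(K-\beta_\ell)_+\dot\beta_\ell+Km\epsilon_1\eta_t.
\end{align*}
The first line shows that $w_\ell\ge0$, because $\dot\beta_\ell\le|y_\ell|_1$. The second line is the derivative of
\begin{align*}
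-\tfrac12(K-\alpha_\ell)_+^2-\tfrac12(K-\beta_\ell)_+^2-Km\epsilon_1\eta_t/\epsilon_2\le0.
\end{align*}
Therefore $\int_0^{t_f}w_\ell\,dt\le K^2+Km\epsilon_1/\epsilon_2$.

{\em (3) Existence and convergence.} Inequality \eqref{eq.key} is linear in $V$, with $\rho$ bounded and $w$ integrable. If $t_f$ were finite, Gronwall's inequality would bound $V$ on $[0,t_f)$, hence the $x_i$ by \eqref{eq.split} and the gains by \eqref{eq.gains}. So $t_f=\infty$.

Now suppose that all $\delta_i\to0$. Since $\gamma<1$, for large $t$ we have $\lambda_1(z_i)\ge h_1/N-|\delta_i|\ge h_0$. Then $\hat z_i=z_i$ and $\Delta_i=-z_i^{-1}\delta_i\bar H^{-1}$, so $\rho\to0$. Take any $T$ such that $C_1\rho\le c/2$ on $[T,\infty)$. On that interval, \eqref{eq.key} gives $\dot V\le-\frac c2V+C_1\rho+w$, and so
\begin{align*}
V(t)\le{}&\exp\big(-c(t-T)/2\big)V(T)\\
&+\frac{2C_1}{c}\sup_{s\ge T}\rho(s)+\int_T^\infty w(s)\,ds.
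\end{align*}
Letting $t\to\infty$ and then $T\to\infty$ shows that $V\to0$. By \eqref{eq.split}, this proves \eqref{eq.goal}. The last assertion of the theorem follows from Lemma \ref{lem.est}. \hfill$\square$

\begin{remark}
Boundedness of the gains, obtained in the course of the proof in \cite{JWW}, can also be recovered. Using $K+1$ in place of $K$ in part (2) leaves the extra term $-\sum_\ell(|y_\ell|^2+|y_\ell|_1)$ on the right of \eqref{eq.key}. If the $\delta_i$ vanish after a finite time, so does $\rho$. Integration then shows that this term is integrable, and by \eqref{eq.gains} all gains have finite limits.
\end{remark}

\subsection{Proof of Theorem \ref{th.sharp}}\label{app.sharp}
{\em (1) Sufficiency.} By Theorem \ref{th.main}, it remains to show that $v\to0$ in \eqref{eq.v} when $\omega=\kappa h_2$. Put $F(v)=\omega|D^\top v|_1-h_2|v|_1$, which is nonnegative by Lemma \ref{lem.cut}. The equality in \eqref{eq.vdot} becomes
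\begin{align}\label{eq.crit}
v^\top\dot v=-F(v)-\sum_{i\in\cN}\big(h_2|v_i|-v_i\dot u_i\big),
\end{align}
where each summand is nonnegative too. Thus $|v|$ decreases to a limit $\nu$.

Consider the translates $(u,v,\sigma)(n+\cdot)$, $n=1,2,\dots$ The functions $u,v$ are bounded and Lipschitz, and $\sigma$ is bounded. Along a subsequence, the translates of $u,v$ converge locally uniformly and those of $\sigma$ converge weak-$*$ in $L^\infty$. All three relations in \eqref{eq.v} pass to the limit. Denote the limit again by $(u,v,\sigma)$. Then $u$ is bounded, $|\dot u|_\infty\le h_2$, $1_N^\top v=0$ and $|v|\equiv\nu$. By \eqref{eq.crit}, $F(v)\equiv0$, and $\dot u_i=h_2\sgn v_i$ almost everywhere on $\{v_i\ne0\}$.

A Lipschitz function has zero derivative almost everywhere on its zero set. Applied to the entries of $v$ and $D^\top v$, this gives $\dot u^\top\dot v=h_2\frac{d}{dt}|v|_1$ and $\sigma^\top D^\top\dot v=\frac{d}{dt}|D^\top v|_1$. Consequently,
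\begin{align*}
|\dot v|^2=\dot v^\top(-\omega D\sigma+M\dot u)=-\tfrac{d}{dt}F(v)=0.
\end{align*}
So $v$ is constant. If some $v_i$ were nonzero, $u_i$ would have the constant slope $\pm h_2$ and be unbounded. Hence $\nu=0$.

{\em (2) Necessity.} Let $\cA$ attain the maximum in \eqref{eq.kappa}. Put $B=4\kappa h_2|\cE|$, choose $a\ge h_2+B/(1-\gamma)$, and set $H_i=u_iI_m$ with
\begin{align*}
u_i(t)=\begin{cases}a+h_2\sin t,&i\in\cA,\\ a-h_2\sin t,&i\notin\cA.\end{cases}
\end{align*}
Take $h_1=N(a-h_2)$ and $\xi_i(0)=0$. By uniqueness, $\xi_i$ and $z_i$ are multiples of $I_m$, and we identify them with scalars.

We first check that the dead zone is never entered. The vector $\xi$ has sum zero, $\dot\xi=-\omega D\sigma$, $D^\top v=D^\top\xi+D^\top u$, and $|D^\top u|_1\le2h_2|\cE|$. By \eqref{eq.v} and Lemma \ref{lem.cut},
\begin{align*}
\sigma^\top D^\top\xi\ge|D^\top\xi|_1-2|D^\top u|_1\ge(|\xi|-B)/\kappa.
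\end{align*}
Thus $|\xi|$ decreases whenever it exceeds $B$, so $|\xi|\le B$ for all $t$. It follows that $z_i\ge a-h_2-B\ge h_0$ and $\hat z_i=z_i$.

Next, consider
\begin{align*}
P=1_\cA^\top v=\frac1N\sum_{i\in\cA}\sum_{j\notin\cA}(z_i-z_j).
\end{align*}
We have $|1_\cA^\top D\sigma|\le|\partial\cA|$ and $1_\cA^\top M\dot u=\kappa|\partial\cA|h_2\cos t$, so
\begin{align*}
\dot P\ge|\partial\cA|\,(\kappa h_2\cos t-\omega).
\end{align*}
Let $\tau=\arccos(\omega/(\kappa h_2))\in(0,\pi/2)$. On every interval $[2\pi n,2\pi n+\tau]$, $P$ increases by at least a fixed positive amount while $\cos t\ge\cos\tau>0$. Hence $P(t)\cos t\not\to0$, and $(z_i-z_j)\cos t\not\to0$ for some pair $i\in\cA$, $j\notin\cA$. The functions $z_i,z_j$ are bounded, Lipschitz and at least $h_0$. Therefore
\begin{align*}
\psi(t)=\big(z_i^{-1}-z_j^{-1}\big)\cos t
\end{align*}
is Lipschitz, say with constant $L$, and does not tend to zero.

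Finally, set $R_i=-R_j=(\sin t)1_m$ for this pair, and let all other linear and constant terms in \eqref{eq.cost} be zero. This choice does not affect the estimator. Assumptions \ref{as.convex}--\ref{as.bounded} hold, $r^*\equiv0$, and summing \eqref{eq.x} gives
\begin{align*}
N\dot{\bar x}=-\psi(t)1_m-\sum_{l\in\cN}\big(ku_l+z_l^{-1}\dot u_l\big)x_l.
\end{align*}
If \eqref{eq.goal} held, integration would give $\int_t^{t+\theta}\psi(s)\,ds\to0$ for each $\theta>0$. Then $\limsup_{t\to\infty}|\psi(t)|\le L\theta$ for each $\theta>0$, contradicting $\psi\not\to0$. \hfill$\square$

\end{document}
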